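# The Peak-Demand Test for Local Voltage Regulation: A Counterexample and Short Proofs of Two Corrected Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Domínguez-García and Tse stated a peak-demand test for radial networks: under a bound on the line angles, diagonal stability of the voltage sensitivity matrix at peak demand implies diagonal stability at every feasible active power injection. We show that this statement is false, so it has no proof at full strength. It fails on a three-bus line with equal reference voltages and no active generation. We then give short proofs of two corrected versions for the exact AC equations. If the lines are lossless and no subtree can export more than its peak demand, the original conclusion holds. For lossy lines we prove a different conclusion: one set of gains makes the local control algorithm converge locally at every feasible injection. Here we assume either that the ratio $r/x$ is uniform and no line angle exceeds in magnitude its value at peak demand, or that, away from the feeder, $r/x$ does not decrease while the reference voltages and the phases do not increase.

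## I. Introduction

Inverters in a distribution network can regulate voltage without communicating. Each one measures the voltage at its own bus and adjusts its reactive power in proportion to the error. Whether this works depends on the loads, so a planner would like to certify a whole range of loads by examining only the heaviest one. The main theorem of Zhang, Domínguez-García and Tse [1, Theorem 2] offers such a certificate. Its proof replaces the sensitivity matrix by a truncated expansion.

We set out to simplify that proof, but the theorem as stated is false. This paper therefore gives a counterexample (Theorem 4) and two corrected statements. For lossless networks with limited export, the original conclusion follows from one quadratic form (Theorem 5). For lossy networks, under conditions on $r/x$, the reference voltages and reverse flow, one induction over the tree gives local convergence with common gains (Theorem 6). We do not prove diagonal stability in the lossy case. The proofs use no approximation and no result of [1].

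Local voltage control is often analyzed with linearized power flow; see, e.g., [2]. We use the exact branch equations of [3] and the leaf-to-root uniqueness argument of [4]. The symmetric matrix behind Theorem 5 is known from the study of energy functions [5], [6, Lemma A.3], and [6] treats networks with uniform $r/x$ in general. Closest to Theorem 6 are the M-matrix results for the branch flow Jacobian in [7], [8]. In particular, [8] studies regular subtrees and their response to the root voltage, which is the quantity our recursion tracks. We compare this response at two loadings with the same voltage magnitudes. Ordered $r/x$ ratios appear as a hypothesis in [9], and the passage from principal minors to gains is due to Fisher and Fuller [10] (see also [11]). We know of no earlier counterexample to, or correction of, the theorem of [1].

Sections II and III describe the model and the algorithm. Section IV states the results, Section V works out the counterexamples, and Section VI concludes. The remaining proofs are in the Appendix.

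## II. Model and Problem Formulation

The network is a tree on buses $0,\dots,n-1$, rooted at the feeder $0$, whose voltage is fixed. Parents have smaller labels than their children. Line $i\ge1$ joins bus $i$ to its parent $k=k(i)$. We write $\mathcal C_i$ for the set of children of $i$ and $\mathcal T_i$ for the subtree rooted at $i$.

Line $i$ has impedance $z_i=r_i+jx_i$, with $r_i\ge0$ and $x_i>0$, and admittance $y_i=1/z_i=g_i-jb_i$. There are no shunts. Bus $i$ has voltage $|V_i|e^{j\theta_i}$ and reference magnitude $v_i>0$. Put
$$u_i=|V_i|^2,\qquad \delta_i=\theta_k-\theta_i,\qquad \psi_i=\arg z_i=\tan^{-1}(b_i/g_i)\in(0,\pi/2].$$
Let $S_i$ be the complex power entering line $i$ at $k$, and $R_i$ the power it delivers to $i$. With $P_i+jQ_i$ the injection at bus $i$, the power flow equations are
$$\bar z_iR_i=\sqrt{u_iu_k}\,e^{-j\delta_i}-u_i,\qquad \bar z_iS_i=u_k-\sqrt{u_iu_k}\,e^{j\delta_i},\tag{1}$$
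$$P_i+jQ_i=\sum_{l\in\mathcal C_i}S_l-R_i.\tag{2}$$

The vectors $\mathbf p,\mathbf q,\mathbf u,\boldsymbol\delta$ are indexed by $1,\dots,n-1$, and inequalities between them are componentwise. The feasible injection region is the box $\mathcal P=\{\mathbf p:\mathbf p_{\min}\le\mathbf p\le\mathbf p_{\max}\}$, where $\mathbf p_{\min}=(\underline P_i)$ and $\mathbf p_{\max}=(\overline P_i)$. Peak demand corresponds to $\mathbf p_{\min}$.

Write $F_i=\operatorname{Re}R_i$. By (1), $R_i+\bar y_iu_i=|y_i|\sqrt{u_iu_k}\,e^{j(\psi_i-\delta_i)}$. Hence, for $|\delta_i|\le\psi_i$,
$$-\operatorname{Im}R_i=b_iu_i-\sqrt{|y_i|^2u_iu_k-(F_i+g_iu_i)^2}.\tag{3}$$
On a lossless line ($g_i=0$) we also have
$$\operatorname{Re}S_i=F_i,\qquad \operatorname{Im}S_i=b_iu_k-\sqrt{b_i^2u_iu_k-F_i^2}.\tag{4}$$

### A. Uniqueness of the Operating Point

An *operating point* for $\mathbf p$ is a solution of (1)–(2) with $|V_i|=v_i$ at every bus and $|\delta_i|\le\psi_i$ on every line. This is the angle bound of [1], [4].

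**Lemma 1.** *Each $\mathbf p$ has at most one operating point. If $\mathbf p'\le\mathbf p''$ both have one, then so does every $\mathbf p$ between them. On that box $\boldsymbol\delta(\mathbf p)$ is continuous and $\boldsymbol\delta(\mathbf p'')\le\boldsymbol\delta(\mathbf p)\le\boldsymbol\delta(\mathbf p')$.*

## III. Local Control Algorithm

The algorithm of [1] is
$$Q_i[t+1]=Q_i[t]-d_i\,(u_i[t]-v_i^2),\qquad i=1,\dots,n-1,\tag{5}$$
with positive gains $\mathbf D=\operatorname{diag}(d_i)$. Let $\mathbf M(\mathbf p)=\partial\mathbf u/\partial\mathbf q$, taken with $\mathbf p$ fixed and evaluated at the operating point. It is defined when the Jacobian of $(\boldsymbol\delta,\mathbf u)\mapsto(\mathbf p,\mathbf q)$ is nonsingular.

The linearization of (5) is $\mathbf I-\mathbf D\mathbf M$. If its eigenvalues lie inside the unit circle, then (5) converges geometrically from all nearby initial states. If one lies outside, the operating point is an unstable equilibrium.

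The inverse of $\mathbf M$ is easier to handle than $\mathbf M$. By (1)–(2), $\partial\mathbf p/\partial\boldsymbol\delta$ is triangular, with diagonal entries $-|y_i|v_iv_k\sin(\psi_i-\delta_i)$. These sines are nonnegative, and we call the operating point *regular* if they are all positive. In that case, with $\mathbf p$ fixed, $\mathbf q$ is locally a smooth function of $\mathbf u$, and we set
$$\mathbf N(\mathbf p)=\partial\mathbf q/\partial\mathbf u .$$
This is a Schur complement in the full Jacobian. So at a regular point $\mathbf M$ is defined exactly when $\mathbf N$ is invertible, and then $\mathbf M=\mathbf N^{-1}$. Let $\Delta_i$ be the principal minor of $\mathbf N$ on the indices $i,\dots,n-1$, with $\Delta_n=1$.

## IV. Convergence of the Local Control Algorithm

**Definition 1** ([1]). The vector $\mathbf p$ is *stable* if $\mathbf M(\mathbf p)$ is defined and $\mathbf D\mathbf M(\mathbf p)+\mathbf M(\mathbf p)^T\mathbf D\succ0$ for some diagonal gain matrix $\mathbf D$. The stable vectors form the *stability region* $\mathcal S_p$.

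Gains are positive, as in (5), unless we say otherwise. The hypothesis of [1, Theorem 2] is

> **(H)** $\mathbf p_{\min}$ has an operating point and is stable,

and its conclusion is $\mathcal P\subseteq\mathcal S_p$. We ask when (H) gives this conclusion, and when it gives local convergence of (5) throughout $\mathcal P$.

### A. Convergence and Principal Minors

Two facts from linear algebra link both questions to the minors of $\mathbf N$.

**Lemma 2.** *If $\mathbf p$ is stable, then its operating point is regular and every principal minor of $\mathbf N(\mathbf p)$ is positive.*

**Lemma 3** (Fisher–Fuller [10], in uniform form). *Let $\mathbf N(\mathbf p)$ be continuous on a compact set, with all $\Delta_i(\mathbf p)>0$. Then there is one positive diagonal $\mathbf D$ such that the eigenvalues of $\mathbf D\mathbf N(\mathbf p)^{-1}$ lie in $(0,1)$ for every $\mathbf p$ in the set.*

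### B. Stability Region

Hypothesis (H) alone is not enough for either purpose.

**Theorem 4.** *There is a three-bus line, with all $v_i=1$ and $\mathbf p_{\max}=\mathbf 0$, that satisfies (H) and has a vector $\mathbf p'\in\mathcal P$ with the following properties. No diagonal $\mathbf D$, whatever its signs, satisfies $\mathbf D\mathbf M(\mathbf p')+\mathbf M(\mathbf p')^T\mathbf D\succ0$. For all positive gains, the operating point of $\mathbf p'$ is an unstable equilibrium of (5).*

Without losses, the conclusion of [1] holds for every tree and every reference profile, provided export is limited.

**Theorem 5.** *Assume (H). Suppose that all lines are lossless and that $\sum_{l\in\mathcal T_i}\overline P_l\le-\sum_{l\in\mathcal T_i}\underline P_l$ for every $i\ge1$. Then $\mathcal P\subseteq\mathcal S_p$, and $\mathbf D=\operatorname{diag}(v_i^{-2})$ satisfies Definition 1 at every $\mathbf p\in\mathcal P$.*

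The export condition is automatic when $\mathbf p_{\max}\le\mathbf 0$.

### C. Effects of Losses

With losses, the peak-demand test still certifies local convergence on two classes of networks.

**Theorem 6.** *Assume (H), that $\mathbf p_{\max}$ has an operating point, and one of the following.*

*(a) All lines have the same ratio $r_i/x_i$, and $\boldsymbol\delta(\mathbf p_{\max})\ge-\boldsymbol\delta(\mathbf p_{\min})$.*

*(b) Along every path away from the feeder, $r_i/x_i$ does not decrease and $v_i$ does not increase; and $\boldsymbol\delta(\mathbf p_{\max})\ge\mathbf 0$.*

*Then there is one positive diagonal $\mathbf D$ such that, for every $\mathbf p\in\mathcal P$, $\mathbf M(\mathbf p)$ is defined and the eigenvalues of $\mathbf I-\mathbf D\mathbf M(\mathbf p)$ lie in $(0,1)$. With these gains, (5) converges locally at every $\mathbf p\in\mathcal P$.*

Suppose the reference voltages are equal and $\mathbf p_{\max}\le\mathbf 0$. Then $\boldsymbol\delta(\mathbf 0)=\mathbf 0$, so Lemma 1 supplies both requirements on $\mathbf p_{\max}$. In this setting the ordering of $r/x$ is the only assumption added to (H), and Theorem 4 shows that it cannot be dropped.

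**Remark.** Theorem 6 does not assert $\mathcal P\subseteq\mathcal S_p$. The gains in its proof decay geometrically with the bus label, so they establish existence and are not a practical tuning.

## V. Case Studies

### A. A Three-Bus Line: Proof of Theorem 4

Take the line $0$–$1$–$2$ with
$$v_0=v_1=v_2=1,\qquad y_1=0.6-0.8j,\qquad y_2=-0.25j,\qquad \mathcal P=[-0.16,\,0]\times[-0.2,\,0].$$
We compare $\mathbf p_{\min}=(-0.16,-0.2)$ with $\mathbf p'=(0,-0.2)$. Line 2 is lossless, so $F_2=0.2$ and $F_1=0.2-P_1$, whatever the voltages.

At the reference voltages, (1) gives $F_2=0.25\sin\delta_2$ and $F_1=0.8\sin\delta_1-0.6(1-\cos\delta_1)$. Thus $\sin\delta_2=0.8$ in both cases, and $\delta_1$ is as in Table I. The angle bounds $|\delta_1|\le\tan^{-1}(4/3)$ and $|\delta_2|\le\pi/2$ hold strictly.

By (2)–(4),
$$Q_1=0.8u_1-\sqrt{u_1-(F_1+0.6u_1)^2}+\tfrac14\Big(u_1-\sqrt{u_1u_2-0.64}\Big),\qquad Q_2=\tfrac14\Big(u_2-\sqrt{u_1u_2-0.64}\Big).$$
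Differentiating at $u_1=u_2=1$ gives
$$\mathbf N=\frac1{24}\begin{bmatrix}24h+1&-5\\-5&1\end{bmatrix},\qquad \mathbf M=\frac1{h-1}\begin{bmatrix}1&5\\5&24h+1\end{bmatrix},\qquad h=0.8-\frac{1-1.2(F_1+0.6)}{2\sqrt{1-(F_1+0.6)^2}}.$$

**Table I.** The two operating points.

| Injection | $F_1$ | $(\cos\delta_1,\sin\delta_1)$ | $h$ | $\det\mathbf M$ |
|---|---|---|---|---|
| $\mathbf p_{\min}$ | $0.36$ | $(0.8,\ 0.6)$ | $15/14$ | $336$ |
| $\mathbf p'$ | $0.2$ | $(0.96,\ 0.28)$ | $23/30$ | $-720/7$ |

Therefore
$$\mathbf M(\mathbf p_{\min})=\begin{bmatrix}14&70\\70&374\end{bmatrix},\qquad \mathbf M(\mathbf p')=-\frac17\begin{bmatrix}30&150\\150&582\end{bmatrix}.$$
The first matrix is positive definite, so (H) holds with $\mathbf D=\mathbf I$.

Suppose $\mathbf D\mathbf M(\mathbf p')$ had a positive definite symmetric part. Its diagonal would be positive, which forces $d_1,d_2<0$ and hence $\det(\mathbf D\mathbf M(\mathbf p'))<0$. But a matrix with a positive definite symmetric part has positive determinant, because its real eigenvalues are positive. So no such $\mathbf D$ exists.

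For $d_1,d_2>0$ the determinant is again negative. Then $\mathbf D\mathbf M(\mathbf p')$ has a negative eigenvalue, and $\mathbf I-\mathbf D\mathbf M(\mathbf p')$ has an eigenvalue greater than $1$. ∎

The angles in this example are large, but they are within the bound assumed in [1]. All the inequalities used are strict. The failure therefore persists if line 2 has a small resistance and both upper limits $\overline P_i$ are slightly negative.

### B. A Two-Bus Line

Let $y_1=-j$, $v_0=v_1=1$ and $\mathcal P=[-0.6,\,0.96]$. By (3), $\mathbf N=1-1/(2\cos\delta_1)$. This equals $3/8$ at $\mathbf p_{\min}$ and $-11/14$ at $\mathbf p_{\max}$. Hence the limits on reverse flow in Theorems 5 and 6 cannot be dropped either.

This example also exposes an error in the expansion used in [1]. The exact value $\mathbf M=2\cos\delta_1/(2\cos\delta_1-1)$ initially grows with the load, while the approximation [1, eq. (12)] gives $2\cos\delta_1$, which shrinks. The cause is that [1, eq. (15)] omits the derivative of the term $\mathbf X(\mathbf p/\overline{\mathbf v})$, in the notation of that paper.

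## VI. Conclusion

Stability at peak demand does not imply stability at lighter demand. The implication holds for lossless trees with limited export. For lossy trees satisfying the hypotheses of Theorem 6, the same test guarantees local convergence on all of $\mathcal P$ with one set of gains. We leave open whether $\mathcal P\subseteq\mathcal S_p$ also holds for those networks.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* At the reference voltages, (1) gives
$$\operatorname{Re}R_i=|y_i|v_iv_k\cos(\psi_i-\delta_i)-g_iv_i^2,\qquad \operatorname{Re}S_i=g_iv_k^2-|y_i|v_iv_k\cos(\psi_i+\delta_i).$$
Both are continuous and strictly increasing in $\delta_i\in[-\psi_i,\psi_i]$. Solve $\operatorname{Re}R_i=-P_i+\sum_{l\in\mathcal C_i}\operatorname{Re}S_l$ for $\delta_i$, from the leaves upward. Each step has at most one solution. By induction, the right side at $\mathbf p$ is at least its value at $\mathbf p''$ and at most its value at $\mathbf p'$. So the solution exists, is continuous in $\mathbf p$, and lies in $[\delta_i(\mathbf p''),\delta_i(\mathbf p')]$. ∎

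*Proof of Lemma 2.* Stability makes $\mathbf M$ invertible. If the point were not regular, some variation $d\boldsymbol\delta\ne\mathbf 0$, $d\mathbf u=\mathbf 0$ would have $d\mathbf p=\mathbf 0$. Then $\mathbf M\,d\mathbf q=d\mathbf u=\mathbf 0$, so $d\mathbf q=\mathbf 0$. This contradicts the nonsingularity of the full Jacobian.

Next, $\mathbf D\mathbf N+\mathbf N^T\mathbf D=\mathbf N^T(\mathbf D\mathbf M+\mathbf M^T\mathbf D)\mathbf N\succ0$. Each principal submatrix of $\mathbf D\mathbf N$ thus has a positive definite symmetric part, and hence a positive determinant. Since the $d_i$ are positive, the principal minors of $\mathbf N$ are positive too. ∎

*Proof of Lemma 3.* Take $d_l=\epsilon^{2l}$ with $0<\epsilon<1$. The eigenvalues $\lambda$ of $\mathbf D\mathbf N^{-1}$ are the zeros of
$$\det(\mathbf N-\mathbf D/\lambda)=\sum_{J\subseteq\{1,\dots,n-1\}}(-1)^{|J|}\det\mathbf N_{J^c}\prod_{l\in J}\frac{d_l}{\lambda},$$
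where $\mathbf N_{J^c}$ is the principal submatrix on the complement of $J$.

Put $\lambda=\epsilon^{2i+1}$, with $0\le i\le n-1$. Then $d_l/\lambda\ge1/\epsilon$ for $l\le i$, and $d_l/\lambda\le\epsilon$ for $l>i$. So the product for $J=\{1,\dots,i\}$ exceeds every other by a factor of at least $1/\epsilon$. Its coefficient is $(-1)^i\Delta_{i+1}$.

By compactness, all the minors are bounded and the $\Delta_i$ are bounded away from zero. Hence one small $\epsilon$ makes the sign of the sum $(-1)^i$ for all $i$ and all $\mathbf p$. These $n-1$ sign changes place all $n-1$ eigenvalues in $(0,1)$. ∎

## Appendix B: Proofs of Theorems 5 and 6

Fix $\mathbf p\in\mathcal P$. A hat marks a quantity evaluated at $\mathbf p_{\min}$.

### A. Proof of Theorem 5

Without losses, $F_i=-\sum_{l\in\mathcal T_i}P_l$ whatever the voltages, and the export condition gives $|F_i|\le\hat F_i$. At the reference voltages $F_i=b_iv_iv_k\sin\delta_i$. So $\mathbf p$ has an operating point with $\cos\delta_i\ge\cos\hat\delta_i$, and $\cos\hat\delta_i>0$ by Lemma 2.

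Let $\mathbf U=\operatorname{diag}(v_i^2)$. Differentiating (2)–(4) shows that $\mathbf H=\mathbf N\mathbf U$ is symmetric, with
$$\mathbf w^T\mathbf H\mathbf w=\sum_{i=1}^{n-1}b_i\left[v_i^2w_i^2+v_k^2w_k^2-\frac{v_iv_k}{2\cos\delta_i}(w_i+w_k)^2\right],\qquad k=k(i),\quad w_0=0.$$
Hence $\mathbf H\succeq\hat{\mathbf H}$. The principal minors of $\hat{\mathbf H}$ are positive by Lemma 2, so $\hat{\mathbf H}\succ0$. Therefore $\mathbf U^{-1}\mathbf M=\mathbf H^{-1}\succ0$. ∎

### B. A Recursion for the Minors

Let $\nu_i=v_i/v_k$. From the leaves upward, and as long as $\kappa_i\ne0$, define complex numbers $\Gamma_i,\Sigma_i$ and real numbers $\alpha_i,\beta_i,\kappa_i,m_i,t_i$ by
$$\Gamma_i=\sum_{l\in\mathcal C_i}\Sigma_l,\qquad \bar z_i\Gamma_i=\alpha_i-j\beta_i,\qquad \kappa_i=2\nu_i\big[(1-\alpha_i)\cos\delta_i-\beta_i\sin\delta_i\big]-1,\tag{6}$$
$$m_i=\nu_i^2/\kappa_i,\qquad t_i=m_i(1-2\alpha_i)-1,\qquad \Sigma_i=m_i\Gamma_i+t_i/\bar z_i.\tag{7}$$
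The next proof shows that $\Sigma_i=-\partial S_i/\partial u_k$ when the injections in $\mathcal T_i$ are held fixed.

**Lemma 7.** *At a regular operating point, all $\Delta_i$ are positive if and only if the recursion gives $\kappa_i>0$ for all $i$.*

*Proof.* Consider a first-order variation with $d\mathbf p=\mathbf 0$. Suppose $dS_l=-\Sigma_l\,du_i$ for every child $l$ of $i$. By (2), $dR_i=-\Gamma_i\,du_i-j\,dQ_i$. By (1),
$$|u_i+\bar z_iR_i|^2=u_iu_k,\qquad \bar z_iS_i=u_k-u_i-z_i\bar R_i.\tag{8}$$
Differentiate the first identity and divide by $u_k$:
$$2\nu_i\operatorname{Re}\Big[e^{j\delta_i}\big((1-\alpha_i+j\beta_i)\,du_i-j\bar z_i\,dQ_i\big)\Big]=du_i+\nu_i^2\,du_k.$$
That is,
$$\kappa_i\,du_i=\nu_i^2\,du_k+2\nu_i|z_i|\sin(\psi_i-\delta_i)\,dQ_i.\tag{9}$$
If $dQ_i=0$ and $\kappa_i\ne0$, then $du_i=m_i\,du_k$. The second identity in (8) now gives $\bar z_i\,dS_i=[1-m_i(1-\alpha_i-j\beta_i)]\,du_k$. By (7), this says $dS_i=-\Sigma_i\,du_k$, so the supposition passes up the tree.

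We now induct downward on $i$. Assume $\kappa_l>0$ and $\Delta_l>0$ for all buses $l>i$. Since $\Delta_{i+1}\ne0$, there is a variation with $du_l=0$ for $l<i$, $du_i=1$, and $dQ_l=0$ for $l>i$. By the Schur complement formula, it has $dQ_i=\Delta_i/\Delta_{i+1}$. Apply the previous paragraph to buses $n-1,\dots,i+1$, and then apply (9) at $i$ with $du_k=0$:
$$\kappa_i=2\nu_i|z_i|\sin(\psi_i-\delta_i)\,\Delta_i/\Delta_{i+1}.$$
So $\kappa_i$ and $\Delta_i$ have the same sign. ∎

### C. Proof of Theorem 6

In both cases, Lemma 1 gives an operating point with $|\delta_i|\le\hat\delta_i$, and Lemma 2 gives $\hat\delta_i<\psi_i$. Thus every point of $\mathcal P$ is regular and $\mathbf N$ is continuous on $\mathcal P$. By Lemmas 2 and 7, every $\hat\kappa_i$ is positive.

By Lemmas 7 and 3, it suffices to show that every $\kappa_i$ is positive. We induct from the leaves, omitting the subscript $i$ in the inductive step.

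*Case (a).* We show also that $\bar z_i\Sigma_i$ and $\bar z_i\hat\Sigma_i$ are real, with $\bar z_i\Sigma_i\le\bar z_i\hat\Sigma_i$.

The impedances are positive multiples of one another, so the inductive hypothesis gives $\beta=\hat\beta=0$ and $\alpha\le\hat\alpha$. Moreover, $\hat\kappa>0$ forces $\hat\alpha<1$. By (6), $\kappa\ge\hat\kappa>0$. By (7),
$$\bar z\,\Sigma=\frac{\nu^2}{2\nu\cos\delta-(1-\alpha)^{-1}}-1 .$$
The denominator is at least its hatted value $\hat\kappa/(1-\hat\alpha)>0$. Hence $\bar z\Sigma\le\bar z\hat\Sigma$.

*Case (b).* Here $0\le\delta_i\le\hat\delta_i<\pi/2$ and $\nu_i\le1$. Let $K_i$ be the convex cone $\{\rho e^{j\varphi}:\rho\ge0,\ 0\le\varphi\le\psi_i\}$. The ordering of $r/x$ says that $K_l\subseteq K_i$ for $l\in\mathcal C_i$. We show also that
$$\Sigma_i\in K_i\quad\text{and}\quad\hat\Sigma_i-\Sigma_i\in K_i .$$

By the inductive hypothesis, $\Gamma$ and $\hat\Gamma-\Gamma$ lie in $K$. Multiplication by $\bar z$ maps $K$ into the closed fourth quadrant, so
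$$0\le\alpha\le\hat\alpha,\qquad 0\le\beta\le\hat\beta .$$
Again $\hat\kappa>0$ forces $\hat\alpha<1$. By (6), $\kappa\ge\hat\kappa>0$, and so $0<m\le\hat m$.

Expanding (6) gives
$$(2\nu\cos\delta-1)(1-2\alpha)=\kappa+2c,\qquad\text{where } c=\alpha(1-\nu\cos\delta)+\nu\beta\sin\delta .$$
The bounds above give $0\le c\le\hat c$. At both operating points we have $0<\kappa\le2\nu\cos\delta-1\le\nu^2$, and (7) becomes
$$t=\frac{\nu^2+2mc}{2\nu\cos\delta-1}-1 .$$
Hence $0\le t\le\hat t$. Since $1/\bar z\in K$, both
$$\Sigma=m\Gamma+t/\bar z\qquad\text{and}\qquad\hat\Sigma-\Sigma=\hat m(\hat\Gamma-\Gamma)+(\hat m-m)\Gamma+(\hat t-t)/\bar z$$
lie in $K$. This completes the induction. ∎
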